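\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[title]{appendix}

\newtheorem{condition}{Condition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf The Overfitting Bias of Synthetic Controls\\ with Multiple Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synthetic control that fits $K$ outcomes perfectly over $T_0$ periods is known to have bias $O((KT_0)^{-1/2})$. We determine how far this can be improved in a factor model with independent shocks and bounded leverage. If the shocks have uniformly bounded moments of order $p\ge2$ and the number of donors $J$ is at most a small multiple of $KT_0$, the worst-case bias has exact order $(\log J/(KT_0))^{1-1/p}$. The same quantity replaces the usual overfitting term when the fit is imperfect. For symmetric shocks, we find the sharp number of matching variables beyond which the overfitting bias is exponentially small. For demeaned outcomes, we disprove the rate stated in the literature: if $J$ is at most a small multiple of $T_0$, the exact order is $(\log J/T_0)^{1-1/p}$ for every $K\ge2$. Leaving the outcome of interest out of the matching restores the gain from $K$.
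\end{abstract}

\noindent{\it Keywords:} Synthetic control; Overfitting; Lower bounds\\
\noindent{\it JEL codes:} C13, C21, C23

\section{Introduction}

The synthetic control (SC) method \citep{ag2003,adh2010} predicts the untreated outcome of a treated unit by a convex combination of $J$ donors that resembles the unit before the treatment. The resemblance can be misleading, because the weights may match transitory shocks instead of the underlying predictors. \citet{tlp} reduce this risk by matching on $K$ related outcomes in each of the $T_0$ pre-treatment periods. For a perfect fit and independent shocks with $p$ moments, they bound the bias by a multiple of
\begin{equation}\label{eq:old}
J^{1/p}\max\left\{(KT_0)^{-(1-1/p)},\ (KT_0)^{-1/2}\right\},
\end{equation}
and they state the resulting rate $(KT_0)^{-1/2}$ for demeaned outcomes as well.

Our main result is that the true rate is the \emph{smaller} of the two terms in \eqref{eq:old}. Suppose that the $p$th moments of the shocks and the leverages of the factors are uniformly bounded, and that $J$ is at most a small multiple of $KT_0$. Then perfectly fitting weights have bias of order at most $(\log J/(KT_0))^{1-1/p}$, and no rule for choosing convex weights does better in the worst case. The square-root rate is thus sharp only for $p=2$. The upper bound extends to imperfect fit, at the cost of a term proportional to the pre-treatment root mean squared prediction error (RMSPE).

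For demeaned outcomes the conclusion is reversed. We construct an example in which the fit is perfect and the bias does not decrease with $K$, which contradicts Corollary~1 of \citet{tlp}. We find the exact rate for this estimator when $J$ is small relative to $T_0$, and we show that the gain from $K$ returns if the outcome of interest is not used in the matching.

Our results also bear on how many matching variables a given donor pool requires, for which \citet{tlp} offer a rule of thumb. Let the shocks be independent and symmetric, with arbitrary heteroskedasticity, and let $\kappa$ be the largest normalized leverage of the factors. The worst-case threshold is then asymptotically $KT_0=\kappa J/2$. Above it, with high probability, the RMSPE alone bounds the mismatch in the predictors, after inflation by a factor that we determine exactly. Below it, a perfect fit can conceal a bias of order $(KT_0)^{-1/2}$.

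The closest earlier bounds are those of \citet{bfr} for one outcome and \citet{sbf} for several. They allow imperfect fit and, for sub-Gaussian shocks, contain overfitting terms of order $\sqrt{\log J/T_0}$ and $\sqrt{\log J/(KT_0)}$, respectively. In our range of $J$, we obtain that order from two moments and a smaller order from any higher moment. \citet{spruk} bounds the bias by leverage times the systematic part of the misfit, and notes that the RMSPE need not dominate this part once the weights are estimated. We supply that comparison. We do not claim consistency under imperfect fit, which generally fails for fixed $J$ \citep{fp}; see \citet{hirshberg} for conditions with many donors.

Two ideas come from other fields. It is familiar in learning theory that an exact fit permits faster rates \citep[e.g.,][]{sst}. A threshold at twice the dimension goes back to \citet{wendel}, and its Gaussian versions are well understood \citep{dt,almt}. Our threshold result shows that the Gaussian calculation gives the worst case over all independent symmetric shocks.

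Section~\ref{sec:theory} presents the model and the exact rates. Section~\ref{sec:threshold} derives the threshold, and Section~\ref{sec:con} concludes. All proofs are in Appendix~A.

\section{Theoretical Framework}\label{sec:theory}

\subsection{Model and conditions}

We follow the setting of \citet{tlp}. Unit 1 is treated after period $T_0$, and units $j=2,\dots,J+1$ are never treated, where $J\ge2$. The untreated value of outcome $k$ is
\begin{equation}\label{eq:model}
Y^0_{it,k}=\delta_{t,k}+Z_i'\theta_{t,k}+\mu_i'\lambda_{t,k}+\varepsilon_{it,k},
\end{equation}
with observed predictors $Z_i$ and unobserved predictors $\mu_i\in\R^f$. We observe $Y_{1t,k}=Y^0_{1t,k}+\tau_{1t,k}$ for $t>T_0$, and $Y_{it,k}=Y^0_{it,k}$ otherwise. Only the shocks $\varepsilon_{it,k}$ are random. We write $N=KT_0$ for the number of matching variables.

\begin{condition}\label{c:shock}
The shocks are independent across $i$, $t$ and $k$, have mean zero, and satisfy $\E|\varepsilon_{it,k}|^p\le\sigma^p$ for some real $p\ge2$ and $\sigma>0$.
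\end{condition}

\begin{condition}\label{c:lev}
The matrix $\Omega=N^{-1}\sum_{k=1}^K\sum_{t=1}^{T_0}\lambda_{t,k}\lambda_{t,k}'$ is nonsingular, and the leverages $h_{t,k}^2=\lambda_{t,k}'\Omega^{-1}\lambda_{t,k}$ are at most $\kappa$ for all $k$ and all $t\le T_0$.
\end{condition}

The pre-treatment leverages average to $f$, so $f\le\kappa$. The eigenvalue and boundedness assumptions of \citet{tlp} bound $h_{t,k}$ in every period, and therefore imply Condition~\ref{c:lev}.\footnote{Our moment condition is somewhat stronger than theirs. They restrict only the donors' shocks, and their bound involves the average of the moments over the matching variables.}

Let $\W$ be the set of nonnegative weights that sum to one and satisfy $\sum_jw_jZ_j=Z_1$, which we assume to be nonempty. Stack the pre-treatment outcomes of unit $i$ in $Y_i\in\R^N$ and the vectors $\lambda_{t,k}'$ in the $N\times f$ matrix $\Lambda$. For $w\in\W$, put $\Delta(w)=\mu_1-\sum_jw_j\mu_j$ and
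\[
R(w)=\frac{\|Y_1-\sum_jw_jY_j\|}{\sqrt N},\qquad B(w)=\frac{\|\Lambda\Delta(w)\|}{\sqrt N}.
\]
Thus $R$ is the observed RMSPE, and $B$ measures the mismatch in the unobserved predictors.

A \emph{weighting rule} is a measurable function $\hat w$ of the pre-treatment data with values in $\W$. It gives the estimator $\widehat\tau_{1t,k}=Y_{1t,k}-\sum_j\hat w_jY_{jt,k}$ for $t>T_0$. The post-treatment shocks are independent of $\hat w$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bias}
\left|\E(\widehat\tau_{1t,k})-\tau_{1t,k}\right|=\left|\lambda_{t,k}'\E\Delta(\hat w)\right|\le h_{t,k}\,\E B(\hat w).
\end{equation}

\begin{condition}\label{c:fit}
With probability one, there is a $w\in\W$ with $R(w)=0$.
\end{condition}

A rule \emph{fits perfectly} if $R(\hat w)=0$ almost surely. Condition~\ref{c:fit} underlies \eqref{eq:old}, and it is very restrictive. Together with independence, it allows at most $J-1$ of the treated unit's pre-treatment shocks to be nondegenerate.\footnote{Given the donors, $Y_1$ lies almost surely in an affine subspace of dimension at most $J-1$. Its support is a product set, whose affine hull has one dimension for each nondegenerate coordinate.} This is why the treated unit has no shocks in our examples, and why we state our main upper bounds without the condition.

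\subsection{The exact order of the bias}

Define
\[
\rho(m)=\sigma\left(\frac{\log J}{m}\right)^{1-1/p}.
\]
The first proposition limits the amount by which any weights can understate their mismatch.

\begin{prop}\label{p:upper}
Suppose that Conditions~\ref{c:shock} and~\ref{c:lev} hold, and let $\nu\in(0,1]$. There are constants $c,C>0$, depending only on $(p,\kappa,\nu)$, such that if $J\le cKT_0$, then
\begin{equation}\label{eq:main}
\E\sup_{w\in\W}\big[B(w)-(1+\nu)R(w)\big]_+\le C\rho(KT_0).
\end{equation}
Consequently, for every weighting rule and every $t>T_0$,
\[
\left|\E(\widehat\tau_{1t,k})-\tau_{1t,k}\right|\le h_{t,k}\big[(1+\nu)\,\E R(\hat w)+C\rho(KT_0)\big].
\]
\end{prop}

The usual argument bounds the projection of the weighted shocks on the factors, which is of order $N^{-1/2}$. It does not use the fact that shocks with such a projection normally also have a much larger component orthogonal to the factors, which appears in the RMSPE. The shocks that can escape detection are rare ones that happen not to occur before the treatment. The next proposition shows that these attain the bound.

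\begin{prop}\label{p:lower}
Suppose that $\log J\le KT_0$. For every weighting rule, there is a model satisfying Conditions~\ref{c:shock}--\ref{c:fit}, with no observed predictors, $f=1$ and $\lambda_{t,k}\equiv1$, in which
\[
\left|\E(\widehat\tau_{1t,k})-\tau_{1t,k}\right|\ge\rho(KT_0)/16\qquad\text{for all $k$ and all $t>T_0$.}
\]
\end{prop}

In the example, one donor is a copy of the treated unit and the others are exposed to a rare event. An exposed donor that is spared before the treatment cannot be distinguished from the copy. The two propositions combine as follows.

\begin{coro}\label{co:exact}
Consider the models that satisfy Conditions~\ref{c:shock}--\ref{c:fit} and have $h_{t,k}^2\le\kappa$ in all periods. If $J\le cKT_0$, the worst-case bias of every perfectly fitting rule is of exact order $\rho(KT_0)$, and no weighting rule has a smaller order. The constants depend only on $(p,\kappa)$.
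\end{coro}

For fixed $J$, the rate is $(KT_0)^{-1/2}$ with two moments and $(KT_0)^{-3/4}$ with four, and the exponent tends to $-1$ as $p$ grows. The case $K=1$ gives the exact rate for the conventional estimator of \citet{adh2010}. For fixed $J$ and large $T_0$, the worst-case gain from matching on $K$ outcomes is therefore of order $K^{1-1/p}$.

\subsection{Demeaned outcomes}

Let $T_0\ge2$, and let a dot denote the deviation of a series from its own pre-treatment mean. To allow for differences in levels, \citet{tlp} compute the weights from the demeaned outcomes and use
\[
\widehat\tau^{\rm DM}_{1t,k}=\dot Y_{1t,k}-\sum_j\hat w_j\dot Y_{jt,k}.
\]
Define $\dot R$, $\dot B$ and $\dot h_{t,k}$ as before, from $\dot Y$ and $\dot\lambda$. Write $e_{t,k}(w)=\sum_jw_j\varepsilon_{jt,k}-\varepsilon_{1t,k}$, and let $\bar e_k(w)$ be its average over $t\le T_0$. Then, for $t>T_0$,
\begin{equation}\label{eq:dm}
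\E(\widehat\tau^{\rm DM}_{1t,k})-\tau_{1t,k}=\dot\lambda_{t,k}'\E\Delta(\hat w)+\E\,\bar e_k(\hat w).
\end{equation}

The last term has no counterpart in \eqref{eq:bias}. It arises because a demeaned post-treatment shock contains pre-treatment shocks, on which the weights depend. \citet{sbf} also point out that demeaning adds bias in short panels. The following example shows that adding outcomes need not reduce this bias at all.

\begin{prop}\label{p:dmlower}
Let $K\ge2$ and $T_0\ge2$. Consider any weighting rule that depends only on the demeaned pre-treatment outcomes and attains $\dot R=0$ whenever this is possible. There is a model satisfying Condition~\ref{c:shock}, with no observed predictors, $f=1$ and $\lambda_{t,k}=(-1)^t$, in which $\dot R(\hat w)=0$ almost surely and
\[
\left|\E(\widehat\tau^{\rm DM}_{1t,1})-\tau_{1t,1}\right|\ge\frac{\sigma}{16}\left(\frac{\log\min\{J,T_0\}}{T_0}\right)^{1-1/p}\qquad\text{for all }t>T_0.
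\]
\end{prop}

Here the factor is bounded, its mean square is $1$ before demeaning and at least $8/9$ afterwards, and $\dot h^2_{t,k}\le2$. The conditions of Corollary~1 of \citet{tlp} therefore hold. Its conclusion, a bias of $O((KT_0)^{-1/2})$, fails whenever $K/T_0^{1-2/p}\to\infty$. The next proposition gives the correct rate and a way to recover the gain from $K$.

\begin{prop}\label{p:dmupper}
Let $T_0\ge2$. Suppose that Condition~\ref{c:shock} holds and that Condition~\ref{c:lev} holds for $\dot\lambda$. Then \eqref{eq:main} holds for $\dot B$ and $\dot R$ if $J\le cKT_0$. Suppose further that the weighting rule satisfies $\dot R(\hat w)=0$ almost surely, and let $t>T_0$.
\begin{enumerate}[label=\arabic*)]
\item If $J\le cT_0$, then for $k\le K$,
\[
\left|\E(\widehat\tau^{\rm DM}_{1t,k})-\tau_{1t,k}\right|\le C\big[\dot h_{t,k}\,\rho(KT_0)+\rho(T_0)\big].
\]
\item If $J\le cKT_0$, and $k=K+1$ is a further outcome that satisfies \eqref{eq:model} and Condition~\ref{c:shock} but is not used to compute $\hat w$, then
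\[
\left|\E(\widehat\tau^{\rm DM}_{1t,k})-\tau_{1t,k}\right|\le C\,\dot h_{t,k}\,\rho(KT_0).
\]
\end{enumerate}
The constants $c,C>0$ depend only on $(p,\kappa)$, and in \eqref{eq:main} also on $\nu$.
\end{prop}

With bounded leverage and $J\le cT_0$, the exact order for the demeaned estimator is thus $\rho(T_0)$ for every $K\ge2$. Part~2 applies with as few as two pre-treatment periods.

\section{How Many Matching Variables Are Needed?}\label{sec:threshold}

The examples above use skewed shocks. For symmetric shocks, the remainder in \eqref{eq:main} can be dropped with high probability, and the constants can be made sharp. The following bound involves neither the scale nor the moments of the shocks.

\begin{prop}\label{p:sym}
Suppose that Condition~\ref{c:lev} holds and that the shocks are independent and symmetric about zero. For $d\in(0,1)$ and $x>0$, let
\[
\omega=\frac1{1-d}\sqrt{\frac{\kappa}{KT_0}}\left(\sqrt{\frac{J+1}2}+\sqrt{2x+2f\log(3/d)}\right).
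\]
Then, with probability at least $1-e^{-x}$,
\[
(1-\omega^2)B(w)^2\le R(w)^2\qquad\text{for all }w\in\W.
\]
\end{prop}

\begin{coro}\label{co:sym}
In the setting of Proposition~\ref{p:sym}, suppose that $\kappa J/(2KT_0)\le\gamma<\gamma'<1$. There are $c,C>0$, depending only on $(\kappa,\gamma,\gamma')$, such that with probability at least $1-Ce^{-cKT_0}$,
\[
B(w)\le\frac{R(w)}{\sqrt{1-\gamma'}}\qquad\text{for all }w\in\W.
\]
If Condition~\ref{c:shock} also holds, every perfectly fitting rule has bias at most $C\sigma h_{t,k}e^{-cKT_0}$.
\end{coro}

The factor $1/2$ reflects the nonnegativity of the weights. Under symmetry, a nonnegative combination of the shock vectors fits a fixed target exactly as well, in distribution, as an unrestricted combination of a random subset that includes each vector with probability one half. Neither the inflation factor nor the threshold can be improved.

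\begin{prop}\label{p:sharp}
Fix $\kappa\ge1$, and let $KT_0\to\infty$ with $\kappa J/(2KT_0)\to\gamma\in(0,\infty)$. There are models with Gaussian (possibly degenerate) shocks that satisfy Conditions~\ref{c:shock} and~\ref{c:lev}, have $h_{t,k}=1$ for $t>T_0$, and have the following properties.
\begin{enumerate}[label=\arabic*)]
\item If $\gamma<1$, there is a weighting rule with $B(\hat w)>0$ and $R(\hat w)^2/B(\hat w)^2\to1-\gamma$ in probability.
\item If $\gamma>1$, there is a $c>0$, depending only on $(p,\kappa,\gamma)$, such that for large $KT_0$ a perfect fit exists with probability at least $1-e^{-cKT_0}$, and every weighting rule has bias at least $c\sigma/\sqrt{KT_0}$ in absolute value. After one donor is changed, Condition~\ref{c:fit} holds and some perfectly fitting rule has such a bias.
\end{enumerate}
\end{prop}

Under symmetry, the worst-case bias of perfectly fitting weights therefore jumps from exponentially small to at least the order $(KT_0)^{-1/2}$ as $\kappa J/(2KT_0)$ crosses one. Part~2 also shows that, for $p>2$, the restriction $J\le cKT_0$ in Proposition~\ref{p:upper} is necessary up to the value of $c$.

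\section{Conclusion}\label{sec:con}

This paper finds the worst-case order of the overfitting bias of multiple-outcome synthetic controls, for independent shocks, bounded leverage, and a donor pool that is small relative to the number of matching variables. With more than two moments, related outcomes help more than the known bounds suggest. With demeaning, they may not help at all. We have not determined the best constant $c$ in Proposition~\ref{p:upper} for skewed shocks.

Two suggestions for applied work follow. First, when the outcomes are demeaned and the panel is short, it is worth also reporting estimates whose weights exclude the outcome of interest. Second, a worst-case guarantee from the RMSPE alone requires the number of matching variables to grow in proportion to the donor pool. For example, \citet{tlp} re-analyze the German reunification using nine variables. With the 16 donors of \citet{adh2015}, the threshold is $8\kappa\ge8f$, which exceeds nine as soon as there are two factors. This is an asymptotic worst-case benchmark and does not show that their estimate is biased, but it gives added importance to their check against the earlier years.

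\begin{appendices}
\section{Technical Lemmas and Proofs}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

We index the pre-treatment pairs $(t,k)$ by $s=1,\dots,N$ and call them cells. With $e(w)=\sum_jw_j\varepsilon_j-\varepsilon_1\in\R^N$, we have
\begin{equation}\label{eq:res}
\sqrt N\,R(w)=\|\Lambda\Delta(w)-e(w)\|,\qquad w\in\W.
\end{equation}
The values of $c$ and $C$ may change from line to line. In all examples, $\delta_{t,k}=0$ and there are no observed predictors.

\subsection*{A self-normalized inequality}

\begin{lemma}\label{l:self}
Let $p\ge2$ and $\nu\in(0,1]$. Let $X_{is}$, $i\le n$, $s\le N$, be independent with mean zero and $\E|X_{is}|^p\le\sigma^p$. For $v$ in $\mathcal V=\{v\in\R^n:v\ge0,\ \sum_iv_i\le1\}$, put $x_s(v)=\sum_iv_iX_{is}$. There are $c,C>0$, depending only on $(p,\nu)$, such that if $3\le n\le cN$, then
\[
\Xi=\sup_{v\in\mathcal V}\left[\frac1N\sum_sx_s(v)-\nu\frac{\|x(v)\|}{\sqrt N}\right]
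\quad\text{satisfies}\quad
\E\,\Xi\le C\sigma\left(\frac{\log n}{N}\right)^{1-1/p}.
\]
\end{lemma}

Step~2 of the proof is in the spirit of Lewis weights \citep[see][]{cp}. Step~3 uses symmetrization with an offset, as in \citet{lrs}, and the contraction argument of \citet{lt}.

\begin{proof}
Note that $\Xi\ge0$, since $0\in\mathcal V$. By scaling, take $\sigma=1$. Put
\[
\ell=\log n,\qquad M=(N/\ell)^{1/p},\qquad A=2M,\qquad\alpha=\nu/2,\qquad\beta=\alpha/16.
\]
We must show that $\E\,\Xi\le CM\ell/N$. We take $c\le1/2$, so that $M^{-p}=\ell/N\le1/2$.

\medskip\noindent\emph{Step 1: large entries.}
Call an entry large if $|X_{is}|>M$, and let $L_i=\sum_s|X_{is}|\ind\{|X_{is}|>M\}$. Then
\[
\E L_i\le NM^{1-p}=M\ell,\qquad \operatorname{Var}L_i\le NM^{2-p}=M^2\ell.
\]
Let $D$ be the set of cells $s$ such that $X_{is}$ is large for some $i$ with $L_i>2M\ell$. We have $|D|\le\sum_id_i$, where $d_i=(L_i/M)\ind\{L_i>2M\ell\}$. When $d_i>0$, we have $L_i-\E L_i\ge L_i/2>M\ell$. Hence
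\[
\E d_i\le\frac{2\operatorname{Var}L_i}{M^2\ell}\le2,\qquad \E d_i^2\le\frac{4\operatorname{Var}L_i}{M^2}\le4\ell.
\]
The $d_i$ are independent. For $c\le\nu^2/32$, Chebyshev's inequality shows that the event $F=\{|D|>\nu^2N/8\}$ has probability at most $Cn\ell/N^2\le C\ell/N$. Since $\Xi\le\max_i|N^{-1}\sum_sX_{is}|$, Rosenthal's inequality gives $\E\,\Xi^p\le CnN^{-p/2}\le C$. By H\"older's inequality,
\begin{equation}\label{eq:F}
\E(\Xi\ind_F)\le C(\ell/N)^{1-1/p}.
\end{equation}

Let $\mathcal G$ be the $\sigma$-field generated by the variables $X_{is}\ind\{|X_{is}|>M\}$. It determines $D$. Put
\[
U_{is}=\E(X_{is}\mid\mathcal G),\qquad \tilde X_{is}=(X_{is}-U_{is})\ind\{s\notin D\},\qquad\tilde x_s(v)=\sum_iv_i\tilde X_{is}.
\]
For a large entry, $U_{is}=X_{is}$. For any other entry, $|U_{is}|\le2M^{1-p}=2M\ell/N$, because $X_{is}$ has mean zero and is large with probability at most $1/2$. Thus $\sum_{s\notin D}|U_{is}|\le4M\ell$ for every $i$, and
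\begin{equation}\label{eq:approx}
\sum_{s\notin D}|x_s(v)-\tilde x_s(v)|\le4M\ell\qquad\text{for all }v\in\mathcal V.
\end{equation}
Given $\mathcal G$, the $\tilde X_{is}$ are independent, have mean zero, are bounded by $A$ in absolute value, and have variances $a_{is}\le2$. In Steps 2--4, all probabilities and expectations are conditional on $\mathcal G$.

\medskip\noindent\emph{Step 2: balancing the cells.}
For $y\in[0,1]^N$, define
\[
V_i(y)=\sum_sy_sa_{is},\qquad\Gamma_s(y)=\sum_i\frac{8a_{is}}{\beta^2V_i(y)+A^2}.
\]
By Brouwer's theorem, the continuous map $y\mapsto(1/\max\{1,\Gamma_s(y)\})_s$ of $[0,1]^N$ into itself has a fixed point $y$. The array $(a_{is})$ has finitely many possible values, so $y$ can be chosen measurably. Write $V_i=V_i(y)$ and $\Gamma_s=\Gamma_s(y)$. Then $y_s\Gamma_s\le1$ for all $s$, with equality on $H=\{s:y_s<1\}$. For small enough $c$, it follows that
\begin{equation}\label{eq:H}
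|H|\le\sum_sy_s\Gamma_s=\sum_i\frac{8V_i}{\beta^2V_i+A^2}\le\frac{8n}{\beta^2}\le\frac{\nu^2N}{8}.
\end{equation}
Put $\zeta_{is}=\sqrt{y_s}\,\tilde X_{is}$, $\zeta_s(v)=\sum_iv_i\zeta_{is}$, $\phi(z)=z-\alpha|z|$, and
\[
\Xi_0=\sup_{v\in\mathcal V}\sum_s\phi(\zeta_s(v))\ge0.
\]
The next two steps show that $\E\,\Xi_0\le CM\ell$.

\medskip\noindent\emph{Step 3: symmetrization.}
Let $m(v)=\sum_s\E|\zeta_s(v)|$, so that $\sum_s\E\phi(\zeta_s(v))=-\alpha m(v)$. Let $\zeta^*$ be an independent copy of $\zeta$, and let $\eta_1,\dots,\eta_N$ be independent uniform signs. The cells are independent, so
\begin{align*}
\E\,\Xi_0&\le\E\sup_v\Big[\sum_s\eta_s\{\phi(\zeta_s(v))-\phi(\zeta^*_s(v))\}-\alpha m(v)\Big]\\
&\le2\,\E\sup_v\Big[\sum_s\eta_s\phi(\zeta_s(v))-\frac\alpha2m(v)\Big].
\end{align*}
The function $\phi$ is 2-Lipschitz. For bounded functions $r,z$ on $\mathcal V$ and one uniform sign $\eta$,
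\begin{align*}
\E_\eta\sup_v[r(v)+\eta\phi(z(v))]&\le\tfrac12\sup_{v,\tilde v}\big[r(v)+r(\tilde v)+2|z(v)-z(\tilde v)|\big]\\
&=\E_\eta\sup_v[r(v)+2\eta z(v)].
\end{align*}
We apply this to each sign in turn. With $G_i=\sum_s\eta_s\zeta_{is}$, the result is
\begin{equation}\label{eq:symm}
\E\,\Xi_0\le4\,\E\sup_{v\in\mathcal V}\Big[\sum_iv_iG_i-\frac\alpha4m(v)\Big].
\end{equation}

\medskip\noindent\emph{Step 4: a linear lower bound for $m$.}
Call $b\in[0,1/A]^n$ admissible if $\sum_ib_i^2y_sa_{is}\le1$ for every $s$. Fix an admissible $b$ and a cell $s$. Let $S=\sum_ib_i\zeta_{is}$, $S_{-i}=S-b_i\zeta_{is}$ and $\psi(z)=\max\{-1,\min\{1,z/3\}\}$. The variable $S_{-i}$ is independent of $\zeta_{is}$, and $\Prob(|S_{-i}|\le2)\ge3/4$ by Chebyshev's inequality. Also $|b_i\zeta_{is}|\le1$, and $\psi$ is nondecreasing with slope $1/3$ on $[-3,3]$. Therefore
\[
\E[\psi(S)\zeta_{is}]=\E[\{\psi(S)-\psi(S_{-i})\}\zeta_{is}]\ge\tfrac14b_iy_sa_{is}.
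\]
Since $|\zeta_s(v)|\ge\psi(S)\zeta_s(v)$, summing over $i$ and $s$ gives
\begin{equation}\label{eq:lin}
\frac\alpha4m(v)\ge\beta\sum_iv_ib_iV_i\qquad\text{for all $v\in\mathcal V$ and all admissible $b$.}
\end{equation}

Given $\mathcal G$, this inequality is deterministic, so we may substitute a random $b$. Take
\[
b_i=\min\left\{\frac{(G_i)_+}{\beta V_i},\frac1A\right\},
\]
with $b_i=0$ if $V_i=0$, in which case $G_i=0$. If this $b$ is admissible, \eqref{eq:lin} bounds the supremum in \eqref{eq:symm} by $\max_i(G_i-\beta V_i/A)_+$. From $e^z\le1+z+z^2$ for $|z|\le1$, we get
\[
\E\exp\{(\beta/A)(G_i-\beta V_i/A)\}\le1.
\]
Jensen's inequality then gives $\E\max_i(G_i-\beta V_i/A)_+\le(A/\beta)\log(n+1)$.

It remains to consider the event that $b$ is not admissible. Given the signs, the $G_i$ are independent with second moments $V_i$. So the $b_i$ are independent, with
\[
\E(b_i^2\mid\eta)\le\min\left\{\frac1{\beta^2V_i},\frac1{A^2}\right\}\le\frac2{\beta^2V_i+A^2}.
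\]
Given the signs, $Q_s=\sum_ib_i^2y_sa_{is}$ is thus a sum of independent terms in $[0,2/A^2]$, with mean at most $y_s\Gamma_s/4\le1/4$. Using $e^z\le1+2z$ on $[0,1]$, we obtain $\E\exp(A^2Q_s/2)\le\exp(A^2/4)$, and hence $\Prob(Q_s>1)\le e^{-A^2/4}=e^{-M^2}$. The supremum in \eqref{eq:symm} never exceeds $NA$. A union bound over the cells yields
\begin{equation}\label{eq:Xi0}
\E\,\Xi_0\le\frac{4A}{\beta}\log(n+1)+4AN^2e^{-M^2}\le CM\ell,
\end{equation}
where the last step uses $M^2\ge(N/\log N)^{2/p}$.

\medskip\noindent\emph{Step 5: conclusion.}
We suppress the argument $v$. Since $\zeta_s=\sqrt{y_s}\,\tilde x_s$ and $y_s=1$ outside $H$,
\[
\sum_s\tilde x_s\le\Xi_0+\alpha\sum_s|\tilde x_s|+\sum_{s\in H}|\tilde x_s|.
\]
Recall that $\tilde x_s=0$ on $D$. Applying \eqref{eq:approx} to each of the three sums gives
\[
\sum_sx_s\le\Xi_0+12M\ell+\alpha\sum_s|x_s|+\sum_{s\in D\cup H}|x_s|.
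\]
Outside $F$, \eqref{eq:H} implies $|D\cup H|\le\nu^2N/4$. By the Cauchy--Schwarz inequality, each of the last two terms is then at most $\nu\sqrt N\|x\|/2$. Hence $\Xi\le(\Xi_0+12M\ell)/N$ outside $F$, and \eqref{eq:F} and \eqref{eq:Xi0} complete the proof.
\end{proof}

\subsection*{Nonnegative least squares with random signs}

The next lemma rests on the correspondence between orthants and supports that is familiar from linear complementarity \citep{stw}.

\begin{lemma}\label{l:sign}
Let $u,X_1,\dots,X_n\in\R^N$. For $\eta\in\{-1,1\}^n$, let $\mathcal C_\eta$ be the convex cone generated by $\eta_1X_1,\dots,\eta_nX_n$. For $S\subseteq\{1,\dots,n\}$, let $\mathcal L_S$ be the span of $\{X_i:i\in S\}$. Then the $2^n$ numbers $\dist(u,\mathcal C_\eta)$ are a rearrangement of the $2^n$ numbers $\dist(u,\mathcal L_S)$.
\end{lemma}

\begin{proof}
Let $Q(v)=v'\Sigma v-2b'v$, where $\Sigma$ is positive definite, and let $v^S$ minimize $Q$ over the vectors that vanish outside $S$. The quantities $v_i^S$ for $i\in S$, and $(\Sigma v^S-b)_i$ for $i\notin S$, are linear functions of $b$ that are not identically zero. For $b$ outside a finite union of hyperplanes, none of them vanishes. Let $\eta_i(S)$ be their signs.

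By the Karush--Kuhn--Tucker conditions, $v^S$ is the unique minimizer of $Q$ on the orthant $\{v:\eta_i(S)v_i\ge0\text{ for all }i\}$. Its support is exactly $S$, so the map $S\mapsto\eta(S)$ is injective and hence bijective. The sorted list of minima over the orthants therefore equals the sorted list of minima over the coordinate subspaces. By continuity, this holds for every $b$. Now let $X=(X_1,\dots,X_n)$, take $b=X'u$ and $\Sigma=X'X+rI$, and let $r\downarrow0$. The minima decrease to the squared distances minus $\|u\|^2$.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Let $\nu_0\in(0,1]$, and let $u\in[-1,1]^N$ be deterministic. Apply Lemma~\ref{l:self} with $X_{1s}=-u_s\varepsilon_{1s}$, $X_{js}=u_s\varepsilon_{js}$ and $v=(1,w)/2$, and again with $-u$ in place of $u$. If $J\le cN$, this gives a random variable $\Xi_u\ge0$ such that
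\begin{equation}\label{eq:key}
\frac{|u'e(w)|}{N}\le\nu_0\frac{\|e(w)\|}{\sqrt N}+\Xi_u\quad\text{for all }w\in\W,\qquad\E\,\Xi_u\le C\rho(N).
\end{equation}
The constants depend only on $(p,\nu_0)$.

The columns $u^1,\dots,u^f$ of $\Lambda\Omega^{-1/2}$ are orthogonal, have norm $\sqrt N$, and have entries bounded by $\sqrt\kappa$. Let $P$ be the projection on their span, and let $\nu_1=\nu/(2+\nu)$. Apply \eqref{eq:key} to each $u^l/\sqrt\kappa$, with $\nu_0=\nu_1\kappa^{-3/2}$. Since $f\le\kappa$,
\[
\frac{\|Pe(w)\|}{\sqrt N}\le\sum_{l=1}^f\frac{|(u^l)'e(w)|}{N}\le\nu_1\frac{\|e(w)\|}{\sqrt N}+\Xi,
\]
where $\Xi\ge0$ does not depend on $w$ and $\E\,\Xi\le C\rho(N)$. By \eqref{eq:res}, we have $B\le R+\|Pe\|/\sqrt N$ and $\|e\|/\sqrt N\le B+R$. Hence
\[
(1-\nu_1)B(w)\le(1+\nu_1)R(w)+\Xi.
\]
As $(1+\nu_1)/(1-\nu_1)=1+\nu$, this proves \eqref{eq:main}. The bias bound follows from \eqref{eq:bias}.
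\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Let $\pi=\log J/(2N)\le1/2$ and $a=\rho(N)/4$. Let the variables $I_{jt,k}$ be independent, each equal to zero with probability $1-\pi$ and uniform on $[0,2]$ otherwise. We define one model for each donor $j^*$. Units $1$ and $j^*$ have $\mu_i=0$ and no shocks. Every other donor has
\begin{equation}\label{eq:rare}
\varepsilon_{jt,k}=a(I_{jt,k}/\pi-1)
\end{equation}
and $\mu_j=a$, so that $Y_{jt,k}=aI_{jt,k}/\pi$. These shocks have mean zero, and
\[
\E|\varepsilon_{jt,k}|^p\le a^p\{1+\pi(2/\pi)^p\}\le2^{p+1}a^p\pi^{1-p}=\sigma^p.
\]
Donor $j^*$ gives a perfect fit, so Conditions~\ref{c:shock}--\ref{c:fit} hold with $\kappa=1$. The bias equals $-a(1-\E\hat w_{j^*})$.

Now draw $j^*$ uniformly, and let $\mathcal Q$ be the set of donors whose pre-treatment outcomes are all zero. Given the pre-treatment data, $j^*$ is uniform on $\mathcal Q$ by symmetry. Therefore $\E\hat w_{j^*}\le\E(1/|\mathcal Q|)$. The other donors belong to $\mathcal Q$ independently, each with probability $(1-\pi)^N\ge e^{-2\pi N}=1/J$. Thus
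\[
\Prob(|\mathcal Q|=1)\le(1-1/J)^{J-1}\le1/2,
\]
and $\E(1/|\mathcal Q|)\le3/4$. For at least one $j^*$, the absolute bias is at least $a/4=\rho(N)/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:dmlower}]
Let $J_0=\min\{J,T_0\}$. Define $\pi$ and $a$ as in the previous proof, with $(J_0,T_0)$ in place of $(J,N)$. The treated unit and the first $J_0$ donors have $\mu_i=0$, and any remaining donors have $\mu_j=1$. Choose $j^*$ among the first $J_0$ donors. The other $J_0-1$ of these have the shocks \eqref{eq:rare} in outcome~1. All other shocks are zero.

Donor $j^*$ gives a perfect fit, so $\dot R(\hat w)=0$ almost surely. Outcome~2 has no shocks. This forces $\Delta(\hat w)=0$, so only the first $J_0$ donors receive weight. The fit in outcome~1 then requires $\sum_{j\ne j^*}\hat w_jI_{jt,1}$ to take the same value for all $t\le T_0$.

We claim that this value is zero almost surely. Let $I_t\in\R^{J_0-1}$ collect the variables $I_{jt,1}$. If the value is not zero, the system $I_t'v=1$, $t\le T_0$, has a solution. It has more equations than unknowns, so one equation, say the $t$th, is a linear combination of the others. Let $v^{(t)}$ be the minimum-norm least-squares solution of the other equations. Then $I_t'v^{(t)}=1$. For each fixed $t$, however, $v^{(t)}$ is independent of $I_t$. Given $v^{(t)}$ and the positions of the nonzero entries of $I_t$, the variable $I_t'v^{(t)}$ is either zero or continuously distributed. It equals one with probability zero, which proves the claim.

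It follows that $\bar e_1(\hat w)=-a(1-\hat w_{j^*})$, so the bias \eqref{eq:dm} equals $-a(1-\E\hat w_{j^*})$. Almost surely, the demeaned series of a donor with shocks vanishes exactly when all its pre-treatment $I_{jt,1}$ are zero. The rule depends only on the demeaned data. We can therefore average over $j^*$ as in the previous proof, with $\mathcal Q$ the set of those among the first $J_0$ donors whose demeaned series vanish. For some $j^*$, the absolute bias is at least $a/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:dmupper}]
Let $u\in[-1,1]^N$ sum to zero over the periods of each outcome. Fix a collection $\mathcal P$ of $\lfloor T_0/2\rfloor$ disjoint pairs of pre-treatment periods, and let $N'=K\lfloor T_0/2\rfloor\ge N/3$. Put
\[
S_{\mathcal P}(w)=\frac1{N'}\sum_{k=1}^K\sum_{\{t,t'\}\in\mathcal P}\frac{u_{t,k}-u_{t',k}}2\,\{e_{t,k}(w)-e_{t',k}(w)\}.
\]
The differenced shocks are independent across units, pairs and outcomes, and satisfy Condition~\ref{c:shock} with $2\sigma$ in place of $\sigma$. The squares of the differences of $e(w)$ sum to at most $2\|\dot e(w)\|^2$. Hence \eqref{eq:key}, applied to these $N'$ cells, gives
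\[
|S_{\mathcal P}(w)|\le\sqrt6\,\nu_0\frac{\|\dot e(w)\|}{\sqrt N}+\Xi_{\mathcal P}\quad\text{for all }w\in\W,\qquad\E\,\Xi_{\mathcal P}\le C\rho(N).
\]
The average of $S_{\mathcal P}(w)$ over all collections $\mathcal P$ is $u'\dot e(w)/\{K(T_0-1)\}$. Averaging the last display therefore proves \eqref{eq:key} for $\dot e$, with $\sqrt6\,\nu_0$ in place of $\nu_0$. Every vector in the column space of $\dot\Lambda$ sums to zero within each outcome. The rest of the proof of Proposition~\ref{p:upper} thus applies, and gives \eqref{eq:main} for $\dot B$ and $\dot R$.

If $\dot R(\hat w)=0$, it follows that $\E\dot B(\hat w)\le C\rho(N)$. The first term of \eqref{eq:dm} is then at most $C\dot h_{t,k}\rho(N)$ in absolute value. In part~2, the second term is zero because $\hat w$ is independent of the shocks to outcome $K+1$.

For part~1, apply \eqref{eq:key} to the $T_0$ cells of outcome $k$, with $u\equiv1$ and $\nu_0=1/2$. If $J\le cT_0$, this gives
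\[
|\bar e_k(\hat w)|\le\frac12\Big(|\bar e_k(\hat w)|+\max_{t\le T_0}|\dot e_{t,k}(\hat w)|\Big)+\Xi,\qquad\E\,\Xi\le C\rho(T_0).
\]
By the perfect fit, $|\dot e_{t,k}(\hat w)|=|\dot\lambda_{t,k}'\Delta(\hat w)|\le\sqrt\kappa\,\dot B(\hat w)$ for $t\le T_0$. Hence $\E|\bar e_k(\hat w)|\le C\rho(T_0)$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sym}]
Let $n=J+1$, and let $\mathcal C$ be the convex cone generated by the columns of $X=(-\varepsilon_1,\varepsilon_2,\dots,\varepsilon_n)$. The length of the projection of $u$ on $\mathcal C$ is
\[
\Phi(u)=\sup\{u'z:z\in\mathcal C,\ \|z\|\le1\}.
\]
The function $\Phi$ is sublinear, and $\dist(u,\mathcal C)^2=\|u\|^2-\Phi(u)^2$. Since $e(w)\in\mathcal C$, it suffices by \eqref{eq:res} to show that $\Phi\le\omega$ on the unit sphere of the column space of $\Lambda$.

Fix $u$ on this sphere. Condition~\ref{c:lev} gives $u_s^2\le\kappa/N$ for all $s$. The law of $X$ is invariant under sign changes of its columns. By Lemma~\ref{l:sign}, $\Phi(u)$ thus has the law of $\|P_Su\|$, where $S$ is an independent uniform subset of the columns and $P_S$ projects on their span. The law of $X$ is also invariant under sign changes of its rows. So $\Phi(u)$ has the law of $\|P_SDu\|$, where $D$ is a diagonal matrix of independent uniform signs, independent of $(X,S)$.

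Let $g$ be a standard normal vector in $\R^N$, and let $0<r<1/2$. Given $(X,S)$, the inequality $\cosh z\le e^{z^2/2}$ yields
\begin{align*}
\E_D\exp\Big(\frac{rN}\kappa\|P_SDu\|^2\Big)&=\E_g\E_D\exp\Big(\sqrt{2rN/\kappa}\;g'P_SDu\Big)\\
&\le\E_g\exp(r\|P_Sg\|^2)\le(1-2r)^{-|S|/2}.
\end{align*}
We average over $S$, and use $\log(1+z)\le z$ and $\sqrt z-1\le(z-1)/2$, to get
\[
\log\E\exp\Big(\frac{rN}\kappa\Phi(u)^2\Big)\le n\log\frac{1+(1-2r)^{-1/2}}2\le\frac n2\cdot\frac r{1-2r}.
\]
Let $b=\sqrt{n/2}$ and $z>b$. Markov's inequality with $1-2r=b/z$ gives
\[
\Prob\big(\Phi(u)>z\sqrt{\kappa/N}\big)\le e^{-(z-b)^2/2}.
\]

The sphere has a $d$-net with at most $(3/d)^f$ points. By sublinearity, the maximum of $\Phi$ on the sphere is at most $(1-d)^{-1}$ times its maximum on the net. A union bound with $z=b+\sqrt{2x+2f\log(3/d)}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:sym}]
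Take $x=cN$ in Proposition~\ref{p:sym}. Since $f\le\kappa$, small enough $d$ and $c$ give $\omega^2\le\gamma'$ for all large $N$. The remaining values of $N$ are covered by enlarging $C$.

For a perfectly fitting rule, $B(\hat w)=0$ outside an event of probability at most $Ce^{-cN}$. By \eqref{eq:res}, we also have $B(\hat w)=\|e(\hat w)\|/\sqrt N\le\sum_i\|\varepsilon_i\|/\sqrt N$, whose $L^2$ norm is at most $(J+1)\sigma\le3N\sigma$. The Cauchy--Schwarz inequality and \eqref{eq:bias} give the bias bound, after adjusting $c$ and $C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
Let $f=1$ and $m=\lceil N/\kappa\rceil$. Let the factor equal $\sqrt{N/m}$ in $m$ pre-treatment cells, zero in the others, and one after the treatment. Then $\Omega=1$ and Condition~\ref{c:lev} holds. Donors $3,\dots,J+1$ have independent $\mathcal N(0,\sigma_0^2)$ shocks in these $m$ cells, where $\sigma_0$ is chosen to make the $p$th absolute moment equal to $\sigma^p$. All other shocks are zero, and $\mu_1=0$.

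We work in the $m$ cells. Write the factor as $\lambda\in\R^m$, so that $\|\lambda\|=\sqrt N$. Write the shocks as $\sigma_0G$, where $G$ is an $m\times q$ standard normal matrix and $q=J-1$. Note that $q/(2m)\to\gamma$.

\medskip\noindent\emph{Part 1.}
Let $\mu_2=1$ and $\mu_j=0$ for $j\ge3$. Let $\hat v$ be the minimum-norm minimizer of $\|\lambda+\sigma_0Gv\|$ over $v\ge0$. It is a function of the data, because $Y_2=\lambda$. Put $\hat w=(1,\hat v)/(1+\|\hat v\|_1)$. Then $B(\hat w)=\hat w_2>0$, and $R(\hat w)/B(\hat w)$ is the distance from the unit vector $-\lambda/\sqrt N$ to the cone generated by the columns of $G$.

By Lemma~\ref{l:sign}, this distance has the law of the distance to the span of a uniform random subset $S$ of the columns. Given $0<|S|<m$, the span is a uniformly distributed subspace, so the squared distance has the Beta$((m-|S|)/2,|S|/2)$ distribution. Since $|S|/m\to\gamma$ in probability, the squared distance converges in probability to $1-\gamma$.

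\medskip\noindent\emph{Part 2.}
We use the following inequality of \citet{gordon}. For compact sets $\mathcal U\subset\R^m$ and $\mathcal V\subset\R^q$ of unit vectors, and independent standard normal vectors $g$ and $\tilde g$,
\[
\E\min_{u\in\mathcal U}\max_{v\in\mathcal V}u'Gv\ge\E\min_{u\in\mathcal U}\max_{v\in\mathcal V}(g'u+\tilde g'v).
\]
Let $\mathcal U$ be the whole sphere and $\mathcal V$ the set of nonnegative unit vectors, and write $\Psi=\min_u\max_vu'Gv$. The maximum of $\tilde g'v$ is the norm of the positive part of $\tilde g$ whenever that part is nonzero. Hence
\[
\E\Psi\ge(1-o(1))\sqrt{q/2}-\sqrt m=\sqrt{q/2}\,\big(1-\gamma^{-1/2}-o(1)\big).
\]
Put $c_0=(1-\gamma^{-1/2})/2$. Since $\Psi$ is a 1-Lipschitz function of $G$, Gaussian concentration gives $\Psi\ge c_0\sqrt q$ with probability at least $1-e^{-cN}$ for large $N$. Every $v\in\mathcal V$ has $\|v\|_1\le\sqrt q$. On this event, therefore, each unit vector $u$ satisfies $u'G_j\ge c_0$ for some column $G_j$. By separation, the convex hull of the columns contains the ball of radius $c_0$ about zero.

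Give every donor $\mu_j=a=c_0\sigma_0/\sqrt N$. Every weighting rule then has bias $-a$. Since $\|a\lambda\|=c_0\sigma_0$, on the event above some convex combination of the shocks of donors $3,\dots,J+1$ equals $-a\lambda$, and it gives a perfect fit.

Finally, change $\mu_2$ to zero. Donor 2 becomes a copy of the treated unit, so Condition~\ref{c:fit} holds. Consider the rule that takes the minimum-norm perfect fit with $w_2=0$ if there is one, and donor 2 otherwise. It fits perfectly, and its absolute bias is at least $a(1-e^{-cN})$.
\end{proof}

\end{appendices}

\end{document}
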